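# Analysis of Gradient Descent on Softmax Models with Unbounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a softmax attention layer or a log-linear policy often drives the parameters to infinity. The objective is neither convex nor homogeneous, and convergence of the parameter direction has been known only for special data or special initial points. We prove it for all data, all initial points, and every analytic function of the softmax probabilities. With any constant stepsize $\eta$ below the inverse smoothness constant, the iterates satisfy
$$\theta_t=w_1\log t+w_2\log\log t+\dots+\theta_\infty+o(1)$$
for finitely many orthogonal vectors $w_j$. Consequently, the softmax probabilities converge. We also show that the objective approaches its limit with error $\|w_1\|^2/(\eta t)+o(1/t)$. For generic problems and almost every initialization, unbounded iterates follow a locally optimal max-margin direction.

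## 1 Introduction

### 1.1 Problem Description and Motivation

An attention layer selects tokens, and a log-linear policy selects actions, by applying a softmax to linear scores. A hard selection requires infinite scores, so training commonly produces unbounded iterates. The Łojasiewicz convergence theorem (Absil et al., 2005) then does not apply. Although the objective converges, the parameter direction and the selected tokens could keep changing.

Tarzanagh et al. (2023a,b) proposed that attention weights converge in direction to a max-margin separator of locally optimal tokens. They proved this for initial points in a cone around such a direction, and globally under strong conditions on the token scores. To our knowledge, the general question has remained open:

> From an arbitrary initial point, does gradient descent on a softmax model converge in direction? Do the probabilities converge, and is the limit direction a max-margin solution?

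Our error formula extends a result of Wang et al. (2025). For tabular policy gradient with unique optimal actions, they computed the exact limit of the scaled error $t(J^*-J(\pi_t))$ and found that the action gaps cancel. For the unnormalized gradient, their formula becomes $|\mathcal S|(|\mathcal A|-1)/(\eta|\mathcal A|)$. This number equals $\|w\|^2/\eta$, where $w$ is the velocity of the logits per unit of $\log t$.

Wang et al. deduce the coefficient from a known limit policy. In our setting the limit is unknown. The scaled error, combined with the squared average velocity, gives a Lyapunov function that forces the velocity to converge. The same construction can then be repeated on the time scales $\log\log t$, $\log\log\log t$, and so on.

### 1.2 Related work

For attention, Vasudeva et al. (2024) obtain global directional convergence with adaptive steps, under near-orthogonality and score conditions. Li et al. (2024) treat a next-token model with a convex loss. For nonlinear prediction heads, Tarzanagh et al. (2023b) predict, with experimental support, that the weights split into a finite component and a max-margin component.

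For tabular softmax policies, global convergence and $O(1/t)$ rates are known (Agarwal et al., 2021; Mei et al., 2020; Liu et al., 2024). For log-linear policies, Mei et al. (2023) and Lin et al. (2025) give feature conditions for global optimality in bandits. Chen et al. (2026) study entropy-regularized MDPs. These results do not describe the unregularized iterates for arbitrary features.

Soudry et al. (2018) discovered iterated-logarithm expansions, with bounded remainder, for separable logistic regression. The relation between the loss and the squared max-margin norm is implicit in their convex analysis. Lyu and Li (2020) and Ji and Telgarsky (2020) use Euler's identity and a monotone margin for homogeneous networks. Cai et al. (2025) extend this approach to nearly homogeneous networks after the data have been separated. Our Lyapunov function plays the role of their margin.

The use of curve selection to obtain an approximate Euler identity follows Kurdyka et al. (2000). Grandjean (2007) applied their method at infinity to semialgebraic functions, a class that excludes softmax objectives. Our null-set argument follows the pattern of Lee et al. (2016).

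### 1.3 Contributions

- **Convergence without conditions on the data.** We give an expansion of the iterates with a vanishing remainder. It implies convergence of the direction and of the softmax probabilities.
- **Exact error coefficient.** We show that $t(L(\theta_t)-L_\infty)\to\|w_1\|^2/\eta$. This extends the tabular formula to arbitrary features and nonconvex objectives.
- **Identification of the direction.** For generic problems and almost every initialization, unbounded iterates follow a locally optimal max-margin vector. We also give a criterion for arbitrary analytic heads.

### 1.4 Organization

Section 2 defines the models and the function class. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. All longer proofs are in the appendices.

## 2 Background

### 2.1 Softmax models

**Model:** There are finitely many contexts $i$. Each has finitely many options $a$, with features $x_{i,a}\in\mathbb R^d$. Define
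$$\pi_{i,a}(\theta)=\frac{\exp\langle x_{i,a},\theta\rangle}{\sum_b\exp\langle x_{i,b},\theta\rangle},\qquad L(\theta)=F(\pi(\theta)),\tag{1}$$
where $F$ is real analytic on a neighborhood of the product of simplices. We study
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t).\tag{2}$$

**Attention:** Contexts are input sequences and options are tokens. The parameter is a query vector or a merged key–query matrix. The function $F$ contains the loss and any fixed analytic prediction head. A *linear head* gives $F(\pi)=\sum_i\ell(\sum_a\gamma_{i,a}\pi_{i,a})$, with token scores $\gamma_{i,a}$ and an analytic loss satisfying $\ell'<0$.

**Policy gradient:** Contexts are states, options are actions, and $F=-J$ is the negative discounted return of a finite MDP. Since $J$ is rational with no pole on the policy simplex, it is analytic there.

### 2.2 Tame functions

Fix a countable subfield $\Lambda\subset\mathbb R$. The word *definable* refers to $\mathbb R_{\rm an}^\Lambda$, the real field with all restricted analytic functions and the powers $r^\lambda$, $\lambda\in\Lambda$. Real parameters are allowed. We use the following facts (Miller, 1994; van den Dries and Miller, 1996).

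- **(F1)** Definability is preserved by first-order constructions, including suprema, limits and derivatives. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable function of one variable $r$ is $C^1$ and monotone for large $r$. It is either eventually zero or asymptotic to $cr^\lambda$, with $c\ne0$ and $\lambda\in\Lambda$.

We call $S\subset\mathbb R^N$ *tame* if its coordinatewise exponential is definable. A function $\varphi$ on $S$ is *tame* if $\varphi\circ\log$ is definable.

Tameness is preserved by partial differentiation and by linear substitutions with coefficients in $\Lambda$. For $h\in\Lambda^N$, the function $\exp\langle h,x\rangle$ and the half-spaces $\{\langle h,x\rangle\le b\}$ are tame. Because restricted exponentials and logarithms are definable, the exponential of a bounded tame function is tame. For the same reason, $\langle h,x\rangle$ is tame on any tame set where it is bounded.

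## 3 Main results

### 3.1 Asymptotic expansion and exact error coefficient

**Assumption 1 (Smooth tame objective).** The function $L\in C^2(\mathbb R^d)$ is bounded below, satisfies $\|\nabla^2L\|\le\beta$, and is tame on $\{L<L(\theta_0)+1\}$. The stepsize satisfies $0<\eta<1/\beta$.

Every model (1) meets the conditions on $L$. Take $\Lambda$ to be the field generated by the entries of the features. Then each $\pi_{i,a}$ is tame, and $F$ is definable on the compact product of simplices. The first two derivatives of both $F$ and $\pi$ are bounded.

Write $\log_j$ for the $j$-fold iterated logarithm.

**Theorem 1 (Expansion of the iterates).** Under Assumption 1, there are an integer $0\le K\le d$, pairwise orthogonal nonzero vectors $w_1,\dots,w_K\in\Lambda^d$, and $\theta_\infty\in\mathbb R^d$ such that
$$\theta_t=\sum_{j=1}^K w_j\log_jt+\theta_\infty+o(1).\tag{3}$$
Moreover, $L(\theta_t)$ has a limit $L_\infty$. With $w_1:=0$ when $K=0$,
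$$\lim_{t\to\infty}t\,[L(\theta_t)-L_\infty]=\frac{\|w_1\|^2}{\eta}.\tag{4}$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Convergence of softmax models).** Consider any model (1), any $\theta_0$, and $0<\eta<1/\beta$. Either $\theta_t$ converges to a stationary point, or $\theta_t/\log t$ converges to a nonzero vector. In both cases $\pi(\theta_t)$ converges.

*Proof.* The alternatives are $K=0$ and $K\ge1$. By (3), each ratio $\pi_{i,b}/\pi_{i,a}=\exp\langle x_{i,b}-x_{i,a},\theta_t\rangle$ has a limit in $[0,\infty]$. Summing over $b$ shows that $1/\pi_{i,a}$ has a limit in $[1,\infty]$. ∎

**Remark 1 (Dependence on the objective).** The number $\|w_1\|^2$ lies in the field generated by the features. It therefore takes only countably many values as the rewards, transitions or prediction head vary. This is the general form of the cancellation of action gaps.

**Remark 2 (Cross-entropy).** Logistic and multiclass cross-entropy losses also satisfy the conditions on $L$, because the correct-label probabilities are bounded below on sublevel sets. For these losses, Theorem 1 gives a convergent remainder on every dataset.

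### 3.2 Identification of the limit direction

Consider a model (1) with unbounded iterates, and let $\bar\pi=\lim\pi(\theta_t)$. Define the excess cost
$$C_{i,a}(\pi)=\partial_{i,a}F(\pi)-\sum_b\pi_{i,b}\,\partial_{i,b}F(\pi).$$
A *selection* $\alpha$ picks one option $\alpha_i$ in each context. We index the remaining options by $e=(i,a)$ and put $\Delta_e=x_{i,\alpha_i}-x_{i,a}$. Since $\sum_a\pi_{i,a}C_{i,a}=0$,
$$-\nabla L=\sum_e\pi_eC_e\Delta_e.\tag{5}$$
Choose $\alpha$ with $\bar\pi_{i,\alpha_i}>0$ for all $i$. Put $c_e=C_e(\bar\pi)$ and define the margins $\mu_e=\langle\Delta_e,w_1\rangle\ge0$.

The first result allows several options to be retained in a context.

**Theorem 2 (Max-margin criterion for general heads).** Suppose that $c_e>0$ whenever $0<\mu_e\le1$. Then $w_1$ solves
$$\min_w\|w\|^2\quad\text{subject to}\quad\langle\Delta_e,w\rangle=0\ \text{ if }\mu_e=0,\qquad\langle\Delta_e,w\rangle\ge1\ \text{ if }\mu_e>0.$$

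*Proof.* See Appendix C.1. ∎

For generic problems, no hypothesis on the limit is needed. Let $V$ be the span of all differences $x_{i,a}-x_{i,b}$.

**Assumption 2 (General position).** For every selection, every nonzero $w\in V$, and every $c\in\mathbb R$, the vectors $\Delta_e$ with $\langle\Delta_e,w\rangle=c$ are linearly independent.

This holds when all the $\Delta_e$ are independent. It also holds when any $d$ of them are linearly independent and any $d+1$ are affinely independent. Hence it holds for almost all features.

**Assumption 3 (No ties).** If $\pi_{i,a}C_{i,a}(\pi)=0$ for all $(i,a)$, then $\pi$ is deterministic and $C_{i,a}(\pi)\neq0$ for every unselected option.

A linear head satisfies Assumption 3 when the scores within each sequence are distinct. An MDP with a full-support initial distribution satisfies it for almost all rewards. Indeed, the premise implies that every deterministic policy in the support of $\pi$ has the same values as $\pi$. For almost all rewards, no deterministic policy has an unselected action with zero advantage.

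**Theorem 3 (Generic max-margin convergence).** Suppose that Assumptions 1–3 hold and the iterates are unbounded. Let $S=\{e:\mu_e=1\}$.

1. The limit $\bar\pi$ is deterministic, all $\mu_e\ge1$, and $w_1=\sum_{e\in S}\lambda_e\Delta_e$ for unique multipliers $\lambda_e$. With $\lambda_e=0$ outside $S$,
$$\lim_{t\to\infty}t\,\pi_e(\theta_t)=\frac{\lambda_e}{\eta c_e}.\tag{6}$$
2. Unless $\theta_0$ belongs to a Lebesgue null set, all $\lambda_e\ge0$. Then $w_1$ equals
$$w^{\rm mm}(\alpha):=\arg\min\{\|w\|^2:\langle\Delta_e,w\rangle\ge1\text{ for all }e\}.$$
3. If $\lambda_e>0$ throughout $S$, then $K=1$ and $c_e>0$ throughout $S$.

*Proof.* See Appendix C.2. ∎

Tarzanagh et al. (2023a) call a selection *locally optimal* if every token on the margin has a lower score than the token selected from its sequence.

**Corollary 2 (Token selection).** Consider attention with a linear head, distinct scores within each sequence, and $0<\eta<1/\beta$. For almost all features and almost every $\theta_0$, either the iterates converge to a stationary point, or
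$$\theta_t=w^{\rm mm}(\alpha)\log t+\theta_\infty+o(1)$$
for a locally optimal selection $\alpha$.

*Proof.* Fix $\alpha$ and an independent set $S$. The multipliers solve a Gram system, so they are rational functions of the $\Delta_e$. They equal one for orthonormal vectors and are therefore nonzero for almost all features. Parts 2 and 3 of Theorem 3 now apply. Finally, $c_{i,a}>0$ means $\gamma_{i,a}<\gamma_{i,\alpha_i}$. ∎

## 4 Examples

**Tabular policies:** Take one-hot features, a full-support initial distribution, and generic rewards. The limit is the optimal policy $a^*$ (Agarwal et al., 2021). In each state, the max-margin vector is the indicator of $a^*(s)$ minus the uniform vector. Every multiplier equals $1/|\mathcal A|$.

Let $\nu^*$ be the optimal unnormalized discounted occupancy and $\delta_{s,a}$ the action gap. Then (4) and (6) give
$$t[J^*-J(\pi_t)]\to\frac{|\mathcal S|(|\mathcal A|-1)}{\eta|\mathcal A|},\qquad t\,\pi_t(a|s)\to\frac1{\eta|\mathcal A|\,\nu^*(s)\,\delta_{s,a}}\quad(a\ne a^*(s)).$$
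These agree with Wang et al. (2025) after accounting for their normalization of the gradient.

**All $d$ time scales can occur:** Let $p_j=1/(1+\exp\theta^{(j)})$ and
$$L=p_1+p_1p_2+\dots+p_1p_2\cdots p_d.$$
Each coordinate increases with bounded steps. The increment of $\exp\theta^{(j)}_t$ lies between two positive constant multiples of $p_1\cdots p_{j-1}$. Induction on $j$ gives $\theta^{(j)}_t=\log_jt+O(1)$, so $K=d$. Thus a finite component and a single diverging direction do not describe every softmax model.

## 5 Conclusion

Gradient descent on a softmax model with linear logits either converges or escapes along a finite sum of iterated logarithms. Its probabilities converge in both cases. The leading escape velocity determines the exact error coefficient and is generically a max-margin vector.

The results are asymptotic, concern exact gradients, and allow suboptimal limits. They do not cover stochastic or biased updates, separately trained key and query factors, or joint training of the head.

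## Appendix A. Auxiliary lemmas

**Lemma 1 (Tame curves).** Let $S\subset\mathbb R^N$ be tame, and let $\rho:S\to(0,\infty)$ be tame with infimum zero. There are $h\in\Lambda^N$ and a $C^1$ curve $x(\sigma)\in S$ such that, as $\sigma\to\infty$,
$$\rho(x(\sigma))\to0,\qquad x(\sigma)=h\sigma+O(1),\qquad x'(\sigma)\to h.$$
Along this curve, every tame $\varphi$ is eventually zero or satisfies $\log|\varphi|=b\sigma+O(1)$ for some $b$. If $\varphi$ is bounded on the curve, then $d\varphi/d\sigma\to0$.

*Proof.* By (F1), $\rho(S)$ contains an interval $(0,\epsilon)$. By (F2), there is a definable curve $y(r)\in\exp S$ with $\rho(\log y(r))=1/r$. Put $\sigma=\log r$ and $x=\log y$.

The two asymptotic formulas follow from (F3). Each $dx_i/d\sigma=ry_i'/y_i$ is definable in $r$, so it has an extended-real limit, which must be $h_i$. Likewise, $d\varphi/d\sigma$ has a limit, which is zero if $\varphi$ is bounded. ∎

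**Lemma 2 (Gradient inequality).** If $\varphi$ is $C^1$ and tame on an open tame set, there is $c>0$ such that $\|\nabla\varphi\|\ge c|\varphi|$ wherever $|\varphi|<c$.

*Proof.* Otherwise, apply Lemma 1 on $\{\varphi\ne0\}$ with $\rho=|\varphi|+\|\nabla\varphi\|/|\varphi|$. Since $\varphi\to0$ on the curve, $\log|\varphi|=b\sigma+O(1)$ with $b<0$. However, its derivative $\langle x',\nabla\varphi\rangle/\varphi$ tends to zero, a contradiction. ∎

**Lemma 3 (Approximate Euler identity).** Let $\varphi(\tau,z,\xi)$ be $C^1$ and tame on an open tame subset of $\mathbb R\times\mathbb R^k\times\mathbb R^d$. Fix $C>0$ and define
$$\Omega=\{|\varphi|\le C,\ \|\partial_z\varphi\|\le e^{-\tau}(1+\|\nabla_\xi\varphi\|)\},\qquad D_v\varphi=\frac{\partial_\tau\varphi+\langle v,\nabla_\xi\varphi\rangle}{1+\|\nabla_\xi\varphi\|}.$$

1. Along any sequence in $\Omega$ with $\tau\to\infty$ and $\xi/\tau\to v$, we have $D_v\varphi\to0$.
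2. If also $(\partial_\tau\varphi,\nabla_\xi\varphi)\to(b,g)$, then $v$ is in the closure of $\{h\in\Lambda^d:b+\langle h,g\rangle=0\}$.
3. For each $v\in\Lambda^d$, there is $\delta>0$ such that $|D_v\varphi|\le e^{-\delta\tau}$ at all points of $\Omega$ with $\tau\ge1/\delta$ and $\|\xi-v\tau\|\le\delta\tau$.

*Proof.* Consider a curve from Lemma 1 that lies in $\Omega$ and has $\tau\to\infty$. The slope of $\tau$ is positive, so we may parameterize by $\tau$. Then $\xi/\tau$ and $d\xi/d\tau$ tend to the same $h\in\Lambda^d$, while $dz/d\tau$ is bounded and $d\varphi/d\tau\to0$. The chain rule gives
$$D_h\varphi\to0.\tag{7}$$

*Part 1.* Suppose $|D_v\varphi|\ge\zeta>0$ along a subsequence. Choose a closed box $B$ with rational corners, diameter below $\zeta/2$, and $v$ in its interior. Apply Lemma 1 with $\rho=e^{-\tau}$ to the tame set
$$\Omega\cap\{\tau>0,\ \xi\in\tau B,\ |D_v\varphi|\ge\zeta\}.$$
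The resulting $h$ lies in $B$. Since $|D_v\varphi-D_h\varphi|\le\|v-h\|<\zeta/2$, this contradicts (7).

*Part 2.* For an arbitrarily small box of the same kind, apply Lemma 1 on $\Omega\cap\{\tau>0,\ \xi\in\tau B\}$ with
$$\rho=e^{-\tau}+|\partial_\tau\varphi-b|+\|\nabla_\xi\varphi-g\|.$$
By (7), we obtain $h\in B\cap\Lambda^d$ with $b+\langle h,g\rangle=0$.

*Part 3.* Define
$$m(\tau,R)=\sup\{\min(1,|D_v\varphi|):(\tau,z,\xi)\in\Omega,\ \|\xi-v\tau\|_\infty\le R\},$$
with value zero for an empty set. This function is tame because $v\in\Lambda^d$. For fixed $R$, it tends to zero by Part 1. By (F3), it is eventually zero or asymptotic to a multiple of $e^{-\lambda(R)\tau}$, with $0<\lambda(R)\in\Lambda$.

The function $\lambda(R)=-\lim_{\tau\to\infty}\partial_\tau m/m$ is tame. Its range is countable, hence finite by (F1). Choose a positive rational $\delta_0$ below all its values, and set
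$$T(R)=\inf\{T\ge0:m(\tau,R)\le e^{-\delta_0\tau}\text{ for all }\tau\ge T\}.$$
Then $e^{T(R)}$ is finite and tame. By (F3), $T(R)\le C'R$ for some $C'>0$ and all large $R$. Taking $R=\tau/(2C')$ proves the claim. ∎

## Appendix B. Proof of Theorem 1

All estimates below hold for sufficiently large times. The positive constants $c,C,\delta$ may change between occurrences. Derivatives along the path are right derivatives.

### B.1 Interpolation and induction hypothesis

For $\eta t\le s<\eta(t+1)$, define
$$\theta(s)=\theta_t-(s-\eta t)\nabla L(\theta_t),\qquad M(s)=I-\int_{\eta t}^s\nabla^2L(\theta(r))\,dr.$$
Integrating the Hessian along the segment gives $\nabla L(\theta(s))=M(s)\nabla L(\theta_t)$. With $\kappa=1-\eta\beta>0$, we therefore have
$$M\dot\theta=-\nabla L(\theta),\qquad\kappa I\preceq M\preceq2I,\tag{8}$$
where the dot denotes $d/ds$.

Hence $\dot L\le-\kappa\|\dot\theta\|^2$. The path stays in the initial sublevel set, $L\to L_\infty$, and $\sum_t\|\nabla L(\theta_t)\|^2<\infty$. In particular, $\nabla L(\theta(s))\to0$.

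Put $\tau_0=s$ and $\tau_{j+1}=\log\tau_j$. Given $w_1,\dots,w_k\in\Lambda^d$, use the coordinates
$$z=(\tau_1,\dots,\tau_k),\qquad\xi=\theta-\sum_{j=1}^kw_j\tau_j.$$
Functions of $(z,\xi)$ are differentiated as functions of free variables and then evaluated along the path.

Hypothesis $\mathrm H_k$ consists of the following statements.

- The $w_j$ are nonzero and pairwise orthogonal, and each $\langle w_j,\xi\rangle$ is bounded.
- There is a $C^1$ tame function $f(z,\xi)$, on an open tame set containing the tail of the path, with $f\to0$ along the path.
- For $1\le j\le k$,
$$\|\nabla^2L(\theta)w_j\|=O(e^{-\delta\tau_j}),\qquad|\partial_{z_j}f|=O(e^{-\delta\tau_j})(1+\|\nabla_\xi f\|).\tag{9}$$
- Along the path,
$$\dot\tau_k\nabla_\xi f=\nabla L(\theta)+\sum_{j=1}^kw_j\dot\tau_j.\tag{10}$$

Hypothesis $\mathrm H_0$ holds with $f=L-L_\infty$. We show that $\mathrm H_k$ implies either $\mathrm H_{k+1}$ or convergence of $\xi$.

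### B.2 A priori bounds

Put $u=\tau_k$ and write $\nabla f$ for $\nabla_\xi f$. For $j\ge1$, the clock $\tau_j$ changes by $o(1)$ during one step. Thus (9) gives $(M-I)w_j=O(e^{-\delta\tau_j})$.

For $1\le j\le k$, we have $d\tau_j/du\le\tau_j^k$ and $\tau_j\ge u$. Equations (8)–(10) therefore imply, after decreasing $\delta$,
$$M\frac{d\xi}{du}=-\nabla f+O(e^{-\delta u}),\qquad\frac{df}{du}=\Big\langle\nabla f,\frac{d\xi}{du}\Big\rangle+O(e^{-\delta u})(1+\|\nabla f\|).\tag{11}$$
Since $M^{-1}\succeq I/2$,
$$\frac{df}{du}\le-\frac14\|\nabla f\|^2+Ce^{-\delta u}.\tag{12}$$
The derivation of (11) and (12) uses only (8)–(10).

Lemma 2 and (9) give $|f|\le C(\|\nabla f\|+e^{-\delta u})$. Consequently, $\tilde f=f+e^{-\delta u/2}$ satisfies
$$\frac{d\tilde f}{du}\le-\frac14\|\nabla f\|^2-e^{-\delta u}\le-c\tilde f^2.$$
It decreases strictly to zero, and its reciprocal has derivative at least $c$. Hence
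$$|f|\le C/u,\qquad\int_u^\infty\|\nabla f\|^2\le C/u.$$
By (11) and Cauchy–Schwarz, the length of $\xi$ over $[u,2u]$ is bounded independently of $u$. Therefore $\|\xi\|\le C\log u$.

### B.3 A Lyapunov function built from the scaled error

Put $\tau=\tau_{k+1}=\log u$, and let a prime denote $d/d\tau$. Define
$$E(\tau,z,\xi)=e^\tau f(z,\xi),\qquad q=-\nabla_\xi E,\qquad p=\xi',\qquad v=\xi/\tau.$$
The scaled error $E$ and the average velocity $v$ are bounded. From (11),
$$Mp=q+O(e^{-\tau}),\qquad E'=E-\langle q,p\rangle+o(1)(1+\|q\|),\qquad v'=\frac{p-v}{\tau}.\tag{13}$$

For $1\le j\le k$ we have $e^\tau\le\tau_j$, so (9) gives
$$|\partial_{z_j}E|=O(e^{-\delta\tau_j})(1+\|q\|).\tag{14}$$
The path thus eventually lies in the set $\Omega$ of Lemma 3 for $\varphi=E$. By (9), the same holds for each $\varphi=\partial_iL(\xi+\sum_jw_jz_j)$.

Apply Part 1 of Lemma 3 to these functions, along subsequences on which $v$ converges. This yields
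$$E=\langle v,q\rangle+o(1)(1+\|q\|),\qquad\nabla^2L(\theta)v\to0.\tag{15}$$
Since $v$ changes by $o(1)$ during one step, we also have $(M-I)v\to0$.

Now define
$$\Phi=\frac12\|v\|^2+\frac E\tau.$$
Equations (13) and (15) give
$$\tau\Phi'=\langle v,p-v\rangle+E'-E/\tau=-\langle M(p-v),p-v\rangle+o(1)(1+\|p\|^2).$$
Because $v$ is bounded,
$$\tau\Phi'\le-\frac\kappa2\|p-v\|^2+o(1).\tag{16}$$

### B.4 Convergence of the velocity

Let $\mathcal K$ be the set of limits of $v$ along sequences with $\tau\to\infty$ and $p-v\to0$. This set is bounded, and it is closed by a diagonal argument.

We claim that $\mathcal K\subset\Lambda^d$. Along a sequence defining $\bar v\in\mathcal K$, equations (13) and (15) give
$$q\to\bar v,\qquad E\to\|\bar v\|^2.\tag{17}$$
Since $\partial_\tau E=E$, Part 2 of Lemma 3 places $\bar v$ in the closure of
$$\{h\in\Lambda^d:\langle h-\bar v,\bar v\rangle=0\}.$$
The real affine hull $H$ of this set is defined by linear equations over $\Lambda$. It contains $\bar v$, and $H-\bar v$ is orthogonal to $\bar v$. Thus $\bar v$ is the minimum-norm point of $H$, which belongs to $\Lambda^d$ by linear algebra.

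It follows that $\mathcal K$ is compact and countable. While $v$ lies in a fixed compact set disjoint from $\mathcal K$, the norm $\|p-v\|$ is eventually bounded below. At those times, (16) gives
$$\Phi'\le-c\,(\|v'\|+1/\tau).\tag{18}$$

Suppose that $\|v\|$ does not converge. Then it makes infinitely many upward crossings of a nondegenerate closed interval that contains no norm of a point of $\mathcal K$. By (18), $\Phi$ decreases during each late crossing. This contradicts $\Phi-\|v\|^2/2\to0$. Hence $\|v\|$ and $\Phi$ converge.

Next suppose that a coordinate of $v$ does not converge. It then crosses infinitely often a nondegenerate closed interval disjoint from the corresponding projection of $\mathcal K$. By (18), each late crossing lowers $\Phi$ by a fixed amount. This contradicts convergence of $\Phi$.

Thus $v\to w$ for some $w$. We have $w\in\mathcal K\subset\Lambda^d$, since otherwise (18) would force $\Phi\to-\infty$.

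### B.5 Passing to the next time scale

Put $\chi=\xi-w\tau=o(\tau)$. Part 3 of Lemma 3 improves (15) to
$$|E-\langle w,q\rangle|\le e^{-\delta\tau}(1+\|q\|),\qquad\|\nabla^2L(\theta)w\|=O(e^{-\delta\tau}).\tag{19}$$
Define
$$\Psi(z,\tau,\chi)=E(\tau,z,\chi+w\tau)+\langle w,\chi\rangle.$$
Its partial derivatives are
$$\nabla_\chi\Psi=w-q,\qquad\partial_\tau\Psi=E-\langle w,q\rangle,\qquad\partial_z\Psi=\partial_zE.$$

Set $w_{k+1}=w$. By (14) and (19), the estimates (9) hold at stage $k+1$ with $\Psi$ in place of $f$. Identity (10) also holds, because
$$\dot\tau\,\nabla_\chi\Psi=\dot\tau w+\dot\tau_k\nabla f.$$
We may therefore apply (12) to obtain
$$\Psi'\le-\frac14\|q-w\|^2+Ce^{-\delta\tau}.\tag{20}$$
In particular, $\Psi$ has a limit $\Psi_\infty\in[-\infty,\infty)$.

This limit is finite. Indeed, $e^\Psi=e^Ee^{\langle w,\chi\rangle}$ is tame on an open set $\{|E|<C\}$ containing the tail of the path. If $\Psi\to-\infty$, Lemma 2 bounds the full gradient of $\Psi$ away from zero. By (9) at stage $k+1$, the norm $\|q-w\|$ is then also bounded below. Now (20) gives $\Psi\le-c\tau$, contradicting $\Psi=O(1)+\langle w,\chi\rangle=o(\tau)$.

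Consequently, $\langle w,\chi\rangle=\Psi-E$ is bounded. The function $\Psi-\Psi_\infty$ tends to zero along the path, and it is tame after restriction to a slab $\{|\langle w,\chi\rangle|<C\}$.

For $j\le k$, boundedness of $\langle w_j,\xi\rangle$ implies $\langle w_j,w\rangle=0$. Thus $\langle w_j,\chi\rangle$ is bounded as well. If $w\ne0$, we have proved $\mathrm H_{k+1}$.

### B.6 Termination and the coefficient

By orthogonality, $w=0$ at some stage $K\le d$. At that stage $\Psi=E$, and (20) gives $\int^\infty\|q\|^2d\tau<\infty$.

Every late interval $[\tau-1,\tau]$ therefore contains a time with $\|q\|\le1$. At that time, (19) gives $|E|\le Ce^{-\delta\tau}$. The limit of $E$ is thus zero. Integrating (20) from such a time yields
$$\int_\tau^\infty\|q\|^2\le Ce^{-\delta\tau}.$$
By (13) and Cauchy–Schwarz on unit intervals, $\int^\infty\|p\|\,d\tau<\infty$. Hence $\xi$ converges.

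This proves (3), since $\tau_1(\eta t)=\log t+\log\eta$ and $\tau_j(\eta t)=\log_jt+o(1)$ for $j\ge2$.

For (4), return to stage zero, where $E=s(L-L_\infty)$. If $K=0$, we have just shown that $E\to0$. If $K\ge1$, the expansion and orthogonality show that $\langle w_1,\chi\rangle$ converges. Therefore $E=\Psi-\langle w_1,\chi\rangle$ converges, and (17) identifies its limit as $\|w_1\|^2$. Taking $s=\eta t$ proves (4). ∎

For later use, (17) at stage zero also provides times $s_n\to\infty$ such that
$$-s_n\nabla L(\theta(s_n))\to w_1.\tag{21}$$

## Appendix C. Proofs for Section 3.2

We work along the interpolated path. By its expansion and the choice of $\alpha$,
$$\pi_e(\theta(s))\sim b_e\,s^{-\mu_e}\prod_{j=2}^K(\log_{j-1}s)^{-\langle\Delta_e,w_j\rangle},\qquad b_e>0.\tag{22}$$
By (5) and (21),
$$\sum_es\,\pi_eC_e\Delta_e\to w_1\quad\text{along }s=s_n.\tag{23}$$

### C.1 Proof of Theorem 2

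The terms of (23) with $\mu_e>1$ tend to zero. Taking the inner product with $w_1$ gives
$$\sum_{0<\mu_e\le1}s\,\pi_eC_e\mu_e\to\|w_1\|^2\quad\text{along }s=s_n.$$
Each summand is eventually positive, so each is bounded. By (22), no margin lies in $(0,1)$. Thus $w_1$ is feasible.

Pass to a subsequence on which $s\pi_eC_e\to\lambda_e\ge0$ for every $e$ with $\mu_e=1$. Equation (23) then gives
$$w_1-\sum_{\mu_e=1}\lambda_e\Delta_e\in\operatorname{span}\{\Delta_e:\mu_e=0\}.$$
These are the KKT conditions of the stated convex program. ∎

### C.2 Proof of Theorem 3

*Part 1.* All gradients lie in $V$, so $0\ne w_1\in V$. Since $\nabla L\to0$, equation (5) gives
$$\sum_{\mu_e=0}\bar\pi_ec_e\Delta_e=0.$$
By Assumption 2, each coefficient vanishes. Options with $\mu_e>0$ have $\bar\pi_e=0$, and $\sum_a\bar\pi_{i,a}C_{i,a}(\bar\pi)=0$ in every context. Thus $\bar\pi$ satisfies the premise of Assumption 3. It is deterministic, and all $c_e\ne0$.

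Let $\mu=\min_e\mu_e$. The vectors attaining this minimum are independent, so (5) and (22) give $\|\nabla L\|=s^{-\mu+o(1)}$. Equation (21) forces $\mu=1$.

Independence on $S$ and (23) now show that $s\pi_ec_e\to\lambda_e$ along $s_n$, where $w_1=\sum_S\lambda_e\Delta_e$. By (22), $s\pi_e$ has a limit in $[0,\infty]$ along the whole path. This proves (6).

*Part 2.* Nonnegative multipliers give the KKT conditions for $w^{\rm mm}(\alpha)$. There are finitely many pairs $(\alpha,S)$, and each determines $w_1$, $\lambda$ and $c$. Fix a pair with a negative multiplier. We show that the initial points leading to it form a null set.

By independence, the matrix $B=\sum_S\lambda_e\Delta_e\Delta_e^\top$ has a negative eigenvalue. Let $P$ be the orthogonal projection onto its negative eigenspace. Let $b>0$ be the smallest modulus of a negative eigenvalue.

Put $y_e=\exp(-\langle\Delta_e,\theta\rangle)$. Near $y=0$, the objective is an analytic function of $y$ with first derivatives $c_e$ at zero. Hence
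$$\nabla^2L=\sum_ec_ey_e\Delta_e\Delta_e^\top+O(\|y\|^2).$$
For $\zeta>0$, let $N_T$ be the set of points $\theta_T$ on trajectories of the fixed type that satisfy
$$|\eta t\,y_e(\theta_t)-\lambda_e/c_e|\le\zeta\quad\text{for all }e\text{ and all }t\ge T.$$
By (6), every trajectory of this type is included for large $T$.

Each $y_e$ is monotone on line segments, so the same bounds hold on the segment between two such trajectories. Choose $\zeta$ small and $T\ge\|B\|$ large. The difference $D_t$ of the two trajectories then satisfies
$$D_{t+1}=(I-B_t/t)D_t,\qquad\|B_t-B\|\le b/8\quad(t\ge T).$$
If $\|(I-P)D_t\|\le\|PD_t\|$, then $\|D_t\|\le2\|PD_t\|$, and
$$\|PD_{t+1}\|\ge\Big(1+\frac{3b}{4t}\Big)\|PD_t\|,\qquad\|(I-P)D_{t+1}\|\le\Big(1+\frac b{4t}\Big)\|PD_t\|.$$
A nonzero difference in this cone therefore stays in it and grows at least as a positive power of $t$. This contradicts $D_t=o(\log t)$.

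Hence $N_T$ is a Lipschitz graph over a subset of the proper subspace $\ker P$, and it has measure zero. Since $\eta\beta<1$, the update map is bi-Lipschitz, so preimages of null sets are null. A countable union over $T$ completes the argument.

*Part 3.* If $\lambda_e>0$ on $S$, then (6) gives $c_e>0$ on $S$. It also shows that $\langle\Delta_e,\theta_t-w_1\log t\rangle$ converges for each $e\in S$.

By (5) and (22), the component of $\theta_t$ orthogonal to $\operatorname{span}\{\Delta_e:e\in S\}$ has increments $O(t^{-1-\delta})$, so it converges too. Thus $\theta_t-w_1\log t$ converges, and $K=1$. ∎
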